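\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\inpr}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\weakto}{\rightharpoonup}
\DeclareMathOperator{\zer}{Zer}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of weak convergence for the forward-backward-forward differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
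We give a short proof of the theorem of Banert and Bo\c{t} that the trajectories of the forward-backward-forward dynamical system converge weakly to a zero of the sum of a maximally monotone operator and a monotone Lipschitz continuous one. It rests on a mean value inequality: the residual at any time is at most a constant times its average over the next unit of time. The residual is never differentiated, and neither a lemma of Barbalat type nor the maximal monotonicity of the sum is used. As a by-product, the stepsize function only has to be measurable, rather than Lipschitz continuous.

\section{Introduction}\label{sec1}

Let $\Hh$ be a real Hilbert space, let $A:\Hh\rightrightarrows\Hh$ be maximally monotone, and let $B:\Hh\to\Hh$ be monotone and $\frac1\beta$-Lipschitz continuous, where $\beta>0$. To solve the inclusion
\begin{equation}\label{eq:problem}
0\in A\bar x+B\bar x,
\end{equation}
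Banert and Bo\c{t} \cite{BB} introduced the dynamical system
\begin{equation}\label{eq:FBF}
\left\{
\begin{aligned}
z(t)&=J_{\gamma(t)A}\bigl(x(t)-\gamma(t)Bx(t)\bigr),\\
\dot x(t)&=z(t)-x(t)+\gamma(t)\bigl(Bx(t)-Bz(t)\bigr),\\
x(0)&=x_0,
\end{aligned}
\right.
\end{equation}
with starting point $x_0\in\Hh$ and a Lebesgue measurable stepsize function $\gamma:[0,+\infty)\to(0,\beta)$. It is the continuous-time form of Tseng's algorithm \cite{Tseng}. Their main result \cite[Theorem 2]{BB} says that $x(t)$ and $z(t)$ converge weakly to a solution of \eqref{eq:problem}, provided that a solution exists, that
\begin{equation}\label{eq:bounds}
\delta\le\gamma(t)\le\beta-\varepsilon\qquad\text{for some }\delta,\varepsilon>0\text{ and all }t\ge0,
\end{equation}
and that $\gamma$ is locally absolutely continuous with $\dot\gamma\in L^\infty([0,+\infty))$.

A Lyapunov estimate shows that the residual $r(t)=\norm{x(t)-z(t)}$ is square integrable. The main work is to deduce that $r(t)\to0$. In \cite{BB} this is done by proving that $z$ is locally absolutely continuous, estimating $\dot z$ through difference quotients, and applying a lemma of Abbas, Attouch and Svaiter \cite[Lemma 5.2]{AAS} on integrable functions with controlled derivative. The weak cluster points are then identified by means of the maximal monotonicity of $A+B$.

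The shortest related arguments that we know concern constant stepsizes, for which $z(t)$ is a fixed Lipschitz continuous function of $x(t)$. Bo\c{t}, Csetnek and Vuong \cite[Section 2]{BCV}, who treat pseudo-monotone variational inequalities, again differentiate $r^2$ and apply the lemma from \cite{AAS}. Zhu, Hu and Fang \cite[Theorem 3.1]{ZHF}, who study flows governed by a fixed quasi-nonexpansive operator, use uniform continuity of the residual and Barbalat's lemma, and assume demiclosedness. The extension of \eqref{eq:FBF} to bilevel equilibrium problems in \cite{MGV} allows variable parameters and assumes them to be locally absolutely continuous. For a survey of such systems see \cite{Csetnek}.

In this paper we avoid the regularity of the residual altogether. We write $z(s)$ as a value of the resolvent that belongs to another time $t$, use nonexpansiveness once, and integrate over $s$. This gives
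\[
r(t)\le\Bigl(6+\frac\beta\delta\Bigr)\int_t^{t+1}r(s)\dd s\qquad\text{for every }t\ge0,
\]
so that square integrability of $r$ implies $r(t)\to0$ at once. To see that a weak cluster point solves \eqref{eq:problem}, we take one forward-backward step from that point and use the plain monotonicity of $A+B$. In this way we obtain the theorem for every measurable $\gamma$ satisfying \eqref{eq:bounds}.

The whole convergence proof consists of Lemmas \ref{lem:step}--\ref{lem:mean} and the proof of Theorem \ref{thm:weak}. For completeness we show in Section \ref{sec3} and Subsection \ref{subsec43} that the same lemmas also give the other three theorems of \cite{BB}: existence and uniqueness, the exponential rate and the ergodic rate. There the ideas are those of \cite{BB}. No result of that paper is used.

\section{Preliminaries}\label{sec2}

An operator $M:\Hh\rightrightarrows\Hh$ is \emph{monotone} if $\inpr{x^*-y^*}{x-y}\ge0$ whenever $x^*\in Mx$ and $y^*\in My$. It is \emph{$\rho$-strongly monotone}, for $\rho>0$, if the lower bound $0$ can be replaced by $\rho\norm{x-y}^2$. We write $\zer M=\{x\in\Hh : 0\in Mx\}$. From now on $M:=A+B$, which is clearly monotone.

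The maximality of $A$ enters only through the fact that makes \eqref{eq:FBF} meaningful: for $\lambda>0$ the \emph{resolvent} $J_{\lambda A}=(\Id+\lambda A)^{-1}$ is a nonexpansive map defined on all of $\Hh$ (see \cite{Minty} or \cite[Chapter 23]{BC}). By definition, $p=J_{\lambda A}y$ if and only if $y-p\in\lambda Ap$.

For $\lambda\in(0,\beta)$ we set
\[
C_\lambda:=\Id-\lambda B,\qquad T_\lambda:=J_{\lambda A}\circ C_\lambda,\qquad U_\lambda:=C_\lambda-C_\lambda\circ T_\lambda .
\]
The map $C_\lambda$ is $2$-Lipschitz continuous, and the equations in \eqref{eq:FBF} read $z(t)=T_{\gamma(t)}x(t)$ and $\dot x(t)=-U_{\gamma(t)}x(t)$.

Parts (a) and (b) of the following lemma are familiar from the discrete theory \cite{Tseng,SS}. Part (c) is a form of the classical resolvent identity (cf.\ \cite[Proposition 23.28]{BC}), which serves in \cite{BB} to prove continuity statements. For projections, residuals with different stepsizes were compared already by Gafni and Bertsekas \cite{GB}.

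\begin{lemma}\label{lem:step}
Let $\lambda,\mu\in(0,\beta)$ and $x,y\in\Hh$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $U_\lambda x\in\lambda M(T_\lambda x)$;
\item $\norm{U_\lambda x}\le2\norm{x-T_\lambda x}$ and $\inpr{U_\lambda x}{x-T_\lambda x}\ge\bigl(1-\frac\lambda\beta\bigr)\norm{x-T_\lambda x}^2$;
\item $\norm{T_\lambda x-T_\mu y}\le2\norm{x-y}+\bigl|\frac\lambda\mu-1\bigr|\norm{y-T_\mu y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=T_\lambda x$ and $p=T_\mu y$.

(a) Add $\lambda Bz$ to the inclusion $C_\lambda x-z\in\lambda Az$.

(b) We have $U_\lambda x=(x-z)-\lambda(Bx-Bz)$, and the last term has norm at most $\frac\lambda\beta\norm{x-z}$.

(c) Multiplying $y-p-\mu By\in\mu Ap$ by $\frac\lambda\mu$ gives $\frac\lambda\mu(y-p)-\lambda By\in\lambda Ap$, that is,
\[
p=J_{\lambda A}\Bigl(C_\lambda y+\bigl(\tfrac\lambda\mu-1\bigr)(y-p)\Bigr).
\]
Since $z=J_{\lambda A}(C_\lambda x)$, the claim follows from the nonexpansiveness of $J_{\lambda A}$.
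\end{proof}

Solutions are understood in the same sense as in \cite{BB}.

\begin{definition}
A map $x:[0,+\infty)\to\Hh$ is a \emph{strong global solution} of \eqref{eq:FBF} if it is locally absolutely continuous (that is, an indefinite integral of a locally integrable map $\dot x$), $x(0)=x_0$, and $\dot x(t)=-U_{\gamma(t)}x(t)$ for almost every $t\ge0$.
\end{definition}

\section{Existence and uniqueness of solutions}\label{sec3}

We use the Cauchy--Lipschitz--Picard theorem in the following form \cite[Proposition 6.2.1]{Haraux}. Suppose that $F:[0,+\infty)\times\Hh\to\Hh$ is locally integrable in $t$ for each $x$, and Lipschitz continuous in $x$ with a constant independent of $t$. Then there is exactly one locally absolutely continuous $x$ with $x(0)=x_0$ and $\dot x(t)=F(t,x(t))$ for almost every $t\ge0$.

\begin{theorem}\label{thm:exist}
For every measurable $\gamma:[0,+\infty)\to(0,\beta)$ and every $x_0\in\Hh$, the system \eqref{eq:FBF} has exactly one strong global solution $x$. The map $t\mapsto T_{\gamma(t)}x(t)$ is measurable and locally bounded.
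\end{theorem}

\begin{proof}
Since $C_\lambda$ and $T_\lambda$ are $2$-Lipschitz continuous, $U_\lambda$ is $6$-Lipschitz continuous. Lemma \ref{lem:step}(c) shows that $(\lambda,x)\mapsto T_\lambda x$ is continuous and, with $y=x$ and $\mu=\beta/2$, that
\[
\norm{x-T_\lambda x}\le2\norm{x-T_{\beta/2}x}\qquad\text{for all }\lambda\in(0,\beta),\ x\in\Hh.
\]
Hence, for fixed $x$, the map $t\mapsto U_{\gamma(t)}x$ is measurable and, by Lemma \ref{lem:step}(b), bounded. So the quoted theorem applies. The last assertion follows from the same continuity and the same bound.
\end{proof}

\section{Convergence analysis}\label{sec4}

Let $x$ be the strong global solution of \eqref{eq:FBF}. For every $t\ge0$ we put
\[
z(t):=T_{\gamma(t)}x(t),\qquad u(t):=U_{\gamma(t)}x(t),\qquad r(t):=\norm{x(t)-z(t)}.
\]
Then $\dot x=-u$ almost everywhere, and Lemma \ref{lem:step} gives
\begin{equation}\label{eq:u}
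\frac{u(t)}{\gamma(t)}\in Mz(t)\quad\text{and}\quad\norm{u(t)}\le2r(t)\qquad\text{for every }t\ge0.
\end{equation}

\subsection{Two basic inequalities}\label{subsec41}

The first inequality is the Lyapunov estimate of \cite{BB}. We derive it in the short way found in \cite[proof of Theorem 4]{BB} and \cite[Proposition 2.1]{BCV}.

\begin{lemma}\label{lem:energy}
For every $y\in\Hh$ and almost every $t\ge0$,
\[
\frac12\ddt\norm{x(t)-y}^2\le-\Bigl(1-\frac{\gamma(t)}\beta\Bigr)r(t)^2-\inpr{u(t)}{z(t)-y}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $-\inpr{u(t)}{x(t)-z(t)}-\inpr{u(t)}{z(t)-y}$. Apply Lemma \ref{lem:step}(b) to the first term.
\end{proof}

The second is the mean value inequality announced in the introduction.

\begin{lemma}\label{lem:mean}
If $\gamma\ge\delta>0$ on $[0,+\infty)$, then
\[
r(t)\le\Bigl(6+\frac\beta\delta\Bigr)\int_t^{t+1}r(s)\dd s\qquad\text{for every }t\ge0.
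\]
\end{lemma}

\begin{proof}
Let $s\in[t,t+1]$. We have $\bigl|\frac{\gamma(t)}{\gamma(s)}-1\bigr|\le\frac{\beta-\delta}{\delta}$, so Lemma \ref{lem:step}(c) yields
\[
r(t)\le\norm{x(t)-x(s)}+r(s)+\norm{z(t)-z(s)}\le3\norm{x(t)-x(s)}+\frac\beta\delta\,r(s).
\]
By \eqref{eq:u}, $\norm{x(t)-x(s)}\le2\int_t^{t+1}r(\tau)\dd\tau$. Insert this and integrate over $s\in[t,t+1]$.
\end{proof}

\subsection{Weak convergence of the trajectories}\label{subsec42}

We can now prove \cite[Theorem 2]{BB}, without its assumptions that $\gamma$ be locally absolutely continuous and $\dot\gamma$ essentially bounded. The second step of the proof is a variant of Minty's monotonicity trick \cite{Minty}, and the third is Opial's argument \cite{Opial}.

\begin{theorem}\label{thm:weak}
Suppose that $\zer(A+B)\ne\emptyset$ and that $\gamma$ is measurable and satisfies \eqref{eq:bounds}. Then, as $t\to+\infty$, we have $\norm{x(t)-z(t)}\to0$, and $x(t)$ and $z(t)$ converge weakly to the same point of $\zer(A+B)$.
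\end{theorem}

\begin{proof}
\emph{The residual vanishes.} Let $\bar x\in\zer M$. By \eqref{eq:u} and monotonicity, $\inpr{u(t)}{z(t)-\bar x}\ge0$. Lemma \ref{lem:energy} therefore shows that $\norm{x(t)-\bar x}$ is nonincreasing and that
\[
\int_0^{+\infty}r(s)^2\dd s\le\frac{\beta}{2\varepsilon}\norm{x_0-\bar x}^2.
\]
By Lemma \ref{lem:mean} and the Cauchy--Schwarz inequality,
\[
r(t)^2\le\Bigl(6+\frac\beta\delta\Bigr)^2\int_t^{t+1}r(s)^2\dd s\longrightarrow0 .
\]

\emph{Weak cluster points are zeros.} Let $t_n\to+\infty$ and $x(t_n)\weakto w$. Then $z(t_n)\weakto w$ and, by \eqref{eq:bounds} and \eqref{eq:u}, $u(t_n)/\gamma(t_n)\to0$ in norm. Lemma \ref{lem:step}(a) and the monotonicity of $M$ give
\[
0\ge\inpr{\frac{U_\delta w}{\delta}-\frac{u(t_n)}{\gamma(t_n)}}{z(t_n)-T_\delta w}\longrightarrow\frac1\delta\inpr{U_\delta w}{w-T_\delta w}.
\]
Since $\delta<\beta$, Lemma \ref{lem:step}(b) forces $T_\delta w=w$ and $U_\delta w=0$. Thus $0\in Mw$ by Lemma \ref{lem:step}(a).

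\emph{There is only one cluster point.} Let $w$ and $w'$ be weak sequential cluster points of $x(t)$ as $t\to+\infty$. Both are zeros of $M$, so
\[
2\inpr{x(t)}{w-w'}=\norm{x(t)-w'}^2-\norm{x(t)-w}^2+\norm{w}^2-\norm{w'}^2
\]
has a limit. Hence $\inpr{w}{w-w'}=\inpr{w'}{w-w'}$, that is, $w=w'$. Being bounded, $x(t)$ converges weakly to its only weak sequential cluster point. As $r(t)\to0$, so does $z(t)$.
\end{proof}

\begin{remark}\label{rem:compare}
Lemma \ref{lem:mean} takes the place of the absolute continuity of $z$ and the bound on $\dot z$ \cite[Lemma 6]{BB}, of the resulting differential inequality for $r^2$, and of \cite[Lemma 5.2]{AAS}. The second step above takes the place of the sum theorem for maximally monotone operators and of the closedness of their graphs.

Looking at short time intervals is also the idea behind the usual proof of Barbalat's lemma, and for Lipschitz continuous $\gamma$ one could adapt the route of \cite{ZHF} through that lemma. One would still need an estimate such as Lemma \ref{lem:step}(c), and in addition global bounds on $r$ and $\dot x$, the uniform continuity of $r$, and Barbalat's lemma itself. Under the hypotheses of Theorem \ref{thm:weak} the residual need not even be continuous. Indeed, for $\Hh=\RR$, $A=0$, $B=\Id$ and $\beta=x_0=1$ we have
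\[
r(t)=\gamma(t)\exp\Bigl(-\int_0^t\gamma(s)(1-\gamma(s))\dd s\Bigr),
\]
which is discontinuous wherever $\gamma$ is.
\end{remark}

\subsection{Exponential and ergodic rates}\label{subsec43}

The two rates in \cite[Theorems 3 and 4]{BB} follow from Lemma \ref{lem:energy} by using other lower bounds for $\inpr{u(t)}{z(t)-y}$. In this subsection $\gamma:[0,+\infty)\to(0,\beta)$ is any measurable function.

\begin{theorem}\label{thm:strong}
Suppose that $A+B$ is $\rho$-strongly monotone and $\bar x\in\zer(A+B)$. Then, for all $t\ge0$,
\[
\norm{x(t)-\bar x}^2\le\norm{x_0-\bar x}^2\exp\left(-\int_0^t\frac{2\rho\gamma(s)(\beta-\gamma(s))}{\beta\rho\gamma(s)+\beta-\gamma(s)}\dd s\right).
\]
In particular, under \eqref{eq:bounds}, $x(t)$ converges to $\bar x$ in norm at an exponential rate.
\end{theorem}

\begin{proof}
We omit the argument $t$ and put $a=1-\gamma/\beta$ and $b=\rho\gamma$. By \eqref{eq:u}, $\inpr{u}{z-\bar x}\ge b\norm{z-\bar x}^2$. Lemma \ref{lem:energy} and the Cauchy--Schwarz and triangle inequalities give, almost everywhere,
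\[
-\frac12\ddt\norm{x-\bar x}^2\ge ar^2+b\norm{z-\bar x}^2\ge\frac{\bigl(r+\norm{z-\bar x}\bigr)^2}{1/a+1/b}\ge\frac{\norm{x-\bar x}^2}{1/a+1/b}.
\]
The integrand in the statement is $2/(1/a+1/b)$, so the estimate follows from Gr\"onwall's inequality. Under \eqref{eq:bounds} we have $a\ge\varepsilon/\beta$ and $b\ge\rho\delta$, so this integrand is bounded away from zero.
\end{proof}

\begin{theorem}\label{thm:ergodic}
Suppose that $A=\partial f$ and $B=\nabla h$, where $f:\Hh\to\RR\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $h:\Hh\to\RR$ is convex and differentiable with $\frac1\beta$-Lipschitz continuous gradient. For $t>0$ put $\Gamma(t)=\int_0^t\gamma(s)\dd s$ and $\zeta(t)=\frac1{\Gamma(t)}\int_0^t\gamma(s)z(s)\dd s$. Then
\[
(f+h)(\zeta(t))\le(f+h)(y)+\frac{\norm{x_0-y}^2}{2\Gamma(t)}\qquad\text{for all }y\in\Hh,\ t>0.
\]
\end{theorem}

\begin{proof}
Put $\Phi=f+h$. We may assume that $\Phi(y)<+\infty$. Let $\ell\le\Phi$ be continuous and affine. By \eqref{eq:u}, $u(s)/\gamma(s)$ is a subgradient of $\Phi$ at $z(s)$. Together with Lemma \ref{lem:energy} this gives, for almost every $s$,
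\[
\gamma(s)\bigl(\ell(z(s))-\Phi(y)\bigr)\le\inpr{u(s)}{z(s)-y}\le-\frac12\frac{\mathrm d}{\mathrm ds}\norm{x(s)-y}^2.
\]
Integration over $[0,t]$ yields $\Gamma(t)\bigl(\ell(\zeta(t))-\Phi(y)\bigr)\le\frac12\norm{x_0-y}^2$. The claim follows because a proper, convex and lower semicontinuous function is the supremum of its continuous affine minorants.
\end{proof}

\end{document}
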